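# The Exact Fault-Tolerance Threshold of Projected Consensus with Distance-Based Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies projected consensus among $n$ agents, up to $f$ of which are Byzantine faulty. Gupta, Doan and Vaidya protect this method with a filter that judges each message by its distance from the receiver's own estimate. Their guarantee requires more than $4\kappa^2$ non-faulty agents per faulty agent, where $\kappa$ is the condition number. We ask how many are required by the best distance-based filter. For every $\kappa\ge3$, the answer is exactly $\kappa+1/(\kappa-1)$. The threshold is attained by normalizing the received differences, and no distance-based filter improves on it, even with memory and under $2f$-redundancy. If faulty agents must send the same message to everyone, the same algorithm needs only a ratio above $\kappa$. The main tool is a sharp, dimension-free inequality between the mean pairwise distance and the mean norm of a family of vectors.

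## I. Introduction

We consider $n$ agents that communicate synchronously over a complete network. Agent $i$ holds a convex differentiable cost $Q_i:\mathbb R^d\to\mathbb R$ with minimum set $\mathcal X_i$. An unknown set $\mathcal B$ of at most $f$ agents is Byzantine faulty, where $f\ge1$. Faulty agents know the state of the system and may send arbitrary messages. In particular, they may *equivocate*, i.e., send different vectors to different agents. We let $\mathcal H$ denote the set of non-faulty agents, and write $h=|\mathcal H|$ and $b=|\mathcal B|$.

The following two notions are taken from [1], [2].

**Definition 1 (Exact fault-tolerance).** An algorithm has *exact fault-tolerance* if, in every execution, the estimates of all non-faulty agents converge to a minimum point of $\sum_{i\in\mathcal H}Q_i$.

**Definition 2 ($2f$-redundancy).** The costs have *$2f$-redundancy* if the aggregate cost of any $n-2f$ or more non-faulty agents has the same minimum set as $\sum_{i\in\mathcal H}Q_i$.

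Gupta, Doan and Vaidya [1] obtain exact fault-tolerance using projected consensus [3]. Each agent keeps an estimate $x_i^t\in\mathcal X_i$ and sends it to the others. It discards the $f$ received vectors farthest from $x_i^t$, moves toward the rest, and projects back onto $\mathcal X_i$. This rule is called the *Comparative Elimination* (CE) filter. It belongs to the following class, where $[\cdot]_{\mathcal X_i}$ denotes Euclidean projection.

**Definition 3 (Distance-based filter).** Each non-faulty agent $i$ starts from an arbitrary $x_i^0\in\mathcal X_i$. In iteration $t$, it lists the received vectors as $m_1,\dots,m_{n-1}$ by non-decreasing distance from $x_i^t$. As in [1], ties may be ordered arbitrarily. The agent then sets
$$x_i^{t+1}=\Big[x_i^t+\sum_{k=1}^{n-1}w_k\,(m_k-x_i^t)\Big]_{\mathcal X_i}.\tag{1}$$
The real weights $w_k$ may be any functions of $i$, $t$, $Q_i$, the agent's own estimates so far, and its past and current sorted lists of distances.

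We ask: *how many faulty agents can projected consensus tolerate under the best distance-based filter?*

### A. Summary of contributions

Suppose that the non-faulty costs have $\mu$-Lipschitz gradients and a $\lambda$-strongly convex average, and let $\kappa=\mu/\lambda$.

**Theorem** (*Informal*). Let $\kappa\ge3$. Under $2f$-redundancy, a distance-based filter achieves exact fault-tolerance whenever
$$\frac{n-f}{f}>\kappa+\frac1{\kappa-1}.$$
No distance-based filter allows a smaller number on the right-hand side.

For comparison, the guarantee in [1] requires $(n-f)/f>(\sqrt{1+1/\kappa}-1)^{-2}$. At $\kappa=10$ this is about $420$, whereas the exact threshold is about $10.11$. We also show the following.

- For every $\kappa$, a ratio above $\sqrt2\,\kappa$ suffices. This is exact for $\kappa=2,\frac32,\frac43,\dots$
- On each individual instance, the tolerance of our algorithm is given by a geometric constant of the minimum sets.
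- Without equivocation, a ratio above $\kappa$ suffices.

### B. Related work

Zhu et al. [4] analyze the CE filter for general constraint sets. They assume $k$-redundancy with $k>4f/\nu^2+2f-1$, where $\nu\le1$ is a set-regularity constant, and leave open the gap to their necessary condition. No analysis of the CE filter can reach our threshold, since that filter can fail at ratio $2\kappa$ (Section VI).

Among gradient methods, the peer-to-peer algorithm of [5] is guaranteed to work for ratios above $2\sqrt d\,\kappa$, and the server-based algorithm of [2] for ratios above $2\kappa$. Allouah et al. [6] identify the breakdown point $f/n=1/(2+B^2)$ under $(G,B)$-gradient dissimilarity. With $B^2=\kappa-1$, it corresponds to the ratio $\kappa$. Thus, linear dependence on $\kappa$ is known in related settings. What we add is the exact threshold for projected consensus, which lies strictly above $\kappa$.

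Nearest neighbor averaging [7] and self-centered clipping [8], [9] also weight messages by distance. Gaucher et al. [9] bound their breakdown points for approximate average consensus in terms of algebraic connectivity. Our impossibility result covers these rules when they are used in (1), with any clipping radius computed from the distances.

Normalizing differences is not a new idea. It is the subgradient step for the total-variation penalties of Ben-Ameur et al. [10], Li et al. [11] and Peng et al. [12]. Under attack, [11] and [12] guarantee convergence to a neighborhood of the solution. Our geometric step sizes follow Goffin [13]. The quantity bounded in Lemma 1 is a multivariate Gini mean difference [14]. To our knowledge, Lemma 1 and the thresholds in Theorem 2 are new.

## II. The Algorithm and Its Fault-Tolerance

Let $\operatorname{dir}(y)=y/\|y\|$ for $y\ne0$, and $\operatorname{dir}(0)=0$. The algorithm discards no message. Instead, it limits each message to one unit of influence.

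> **Algorithm 1: Projected Consensus with Normalization**
>
> Each non-faulty agent $i$ picks any $x_i^0\in\mathcal X_i$, and repeats the following for $t=0,1,\dots$
>
> **Step S1 (Exchange).** Send $x_i^t$ to all other agents. Let $m^t(i,j)$ be the vector received from agent $j$, or $0$ if none arrives.
>
> **Step S2 (Normalization).** Compute $g_i^t=\sum_{j\ne i}\operatorname{dir}\big(m^t(i,j)-x_i^t\big)$.
>
> **Step S3 (Projection).** Set $x_i^{t+1}=[x_i^t+\eta_t\,g_i^t]_{\mathcal X_i}$.

**Remark.** Algorithm 1 is a distance-based filter. We call the step sizes *diminishing* if $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. With such step sizes, the agents need not know $f$, $\lambda$ or $\mu$.

### A. Fault-Tolerance Property

We make the following assumptions throughout.

**Assumption 1 (Common minimum).** There is a point $x^*\in\bigcap_{i\in\mathcal H}\mathcal X_i$.

**Assumption 2 (Lipschitz smoothness).** For each $i\in\mathcal H$, $\nabla Q_i$ is $\mu$-Lipschitz.

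**Assumption 3 (Strong convexity).** The function $\frac1h\sum_{i\in\mathcal H}Q_i$ is $\lambda$-strongly convex.

Assumption 1 follows from Assumption 3 and $2f$-redundancy. Indeed, removing agent $i$ then leaves the aggregate minimum point $x^*$ unchanged, so $\nabla Q_i(x^*)=0$.

For a configuration $x=(x_i)_{i\in\mathcal H}$, let $S(x)=\sum_{i<j}\|x_i-x_j\|$, where $i$ and $j$ range over $\mathcal H$. We define
$$\Phi=\inf\frac{S(x)}{\sum_{i\in\mathcal H}\|x_i-x^*\|}.\tag{2}$$
The infimum is over all $x_i\in\mathcal X_i$ that are not all equal to $x^*$, and $\inf\emptyset=\infty$. We also let $V^t=\sum_{i\in\mathcal H}\|x_i^t-x^*\|^2$.

**Theorem 1.** *Consider Algorithm 1.*

*(a) If $b<\Phi$ and the step sizes are diminishing, then $V^t\to0$.*

*(b) Suppose that $0<\alpha\le\min\{\Phi-b,\,n\}$ and $V^0\le M^2$. If $\rho=1-\alpha^2/n^3$ and $\eta_t=\alpha M\rho^{t/2}/n^3$, then $V^t\le\rho^tM^2$ for all $t$.*

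*(c) If $b>\Phi$ and the step sizes are diminishing, then the faulty agents can prevent $V^t\to0$ from every initial configuration.*

To state the key result, we define the *threshold* $R(\kappa)$. It is the infimum of the numbers $R$ with the following property: for all $n,f,d$ with $n-f>Rf$, some distance-based filter has exact fault-tolerance on every $2f$-redundant instance with $\mu/\lambda=\kappa$. The filter may depend on $n,f,d,\lambda$ and $\mu$.

**Theorem 2.** *For every $\kappa\ge3$,*
$$R(\kappa)=\kappa+\frac1{\kappa-1}.$$
*For every $\kappa\ge1$, $R(\kappa)\le\sqrt2\,\kappa$, with equality when $\kappa=m/(m-1)$ for an integer $m\ge2$. Algorithm 1 achieves both upper bounds under Assumptions 1–3 alone.*

**Theorem 3.** *Suppose that no faulty agent equivocates, and that $n-f>\kappa f$. Then the conclusions of Theorem 1(a) and (b) hold for the respective step sizes, with $\alpha=\big((n-f)/\kappa-f\big)/\sqrt2$.*

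Under Assumptions 1–3 alone, no algorithm improves on the ratio in Theorem 3. This follows from the indistinguishability argument of [2]. Let $d=1$. Give $f$ agents the cost $x^2/2$, another $f$ agents the cost $(x-1)^2/2$, and the rest zero cost. Either of the first two groups may be faulty, and in both cases $\kappa=(n-f)/f$.

The proofs follow in Sections III–V. Section VI contains a small example that can be read first. From now on, we translate coordinates so that $x^*=0$.

## III. Proof of Theorem 1

Fix points $y_i\in\mathcal X_i$ for $i\in\mathcal H$, and let $V^t(y)=\sum_{i\in\mathcal H}\|x_i^t-y_i\|^2$. Projections are non-expansive and $\|g_i^t\|\le n$. Hence,
$$V^{t+1}(y)\le V^t(y)+2\eta_t\sum_{i\in\mathcal H}\langle x_i^t-y_i,\,g_i^t\rangle+n^3\eta_t^2.$$
A pair of non-faulty agents $\{i,j\}$ contributes to the sum the amount
$$\big\langle(x_i^t-x_j^t)-(y_i-y_j),\,\operatorname{dir}(x_j^t-x_i^t)\big\rangle\le\|y_i-y_j\|-\|x_i^t-x_j^t\|.$$
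The faulty agents contribute
$$Z^t(y)=\sum_{j\in\mathcal B}\sum_{i\in\mathcal H}\big\langle x_i^t-y_i,\,\operatorname{dir}(m^t(i,j)-x_i^t)\big\rangle.$$
Therefore,
$$V^{t+1}(y)\le V^t(y)-2\eta_t\big(S(x^t)-S(y)-Z^t(y)\big)+n^3\eta_t^2.\tag{3}$$

Take $y=0$. We have $Z^t(0)\le b\sum_i\|x_i^t\|$ and $\sum_i\|x_i^t\|\ge\sqrt{V^t}$. Thus, for any finite $\alpha$ with $0<\alpha\le\Phi-b$,
$$V^{t+1}\le V^t-2\alpha\eta_t\sqrt{V^t}+n^3\eta_t^2.\tag{4}$$

**Part (a).** Fix $\epsilon>0$. For large $t$, $n^3\eta_t\le\alpha\epsilon$ and $n^3\eta_t^2\le\epsilon^2$. For such $t$, (4) gives $V^{t+1}\le V^t-\alpha\epsilon\eta_t$ if $V^t\ge\epsilon^2$, and $V^{t+1}\le2\epsilon^2$ otherwise. As $\sum_t\eta_t=\infty$, the sequence eventually falls below $\epsilon^2$, and afterwards it never exceeds $2\epsilon^2$.

**Part (b).** Suppose that $\sqrt{V^t}\le M_t:=M\rho^{t/2}$. The right-hand side of (4) is convex in $\sqrt{V^t}$. Its value at $M_t$ is $\rho M_t^2$, and its value at $0$ is $(1-\rho)M_t^2$. As $1-\rho\le1/n\le1/2$, we obtain $V^{t+1}\le\rho M_t^2$. The claim follows by induction.

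**Part (c).** Choose $y$ with $S(y)<b\sum_i\|y_i\|$. Let every faulty agent send $x_i^t+\operatorname{dir}(y_i)$ to agent $i$. If $x^t\to0$, then
$$S(x^t)-S(y)-Z^t(y)\to b\sum_i\|y_i\|-S(y)>0.$$
By (3), this forces $V^t(y)\to-\infty$, a contradiction. ∎

## IV. Proof of Theorem 2

We let
$$\gamma=1/\kappa,\qquad\delta=1-\gamma,\qquad q=\gamma\delta.$$
Note that $(1-q)/q=\kappa+1/(\kappa-1)$ for $\kappa>1$. We write $\mathbb E$ for the average over independent uniform indices $i,j\in\mathcal H$, and $a_+=\max\{a,0\}$.

Consider any points $x_i\in\mathcal X_i$, and let $r_i=\|x_i\|$ and $u_i=\operatorname{dir}(x_i)$. We first show that
$$\mathbb E\langle u_i,v\rangle_+^2\le\delta\quad\text{for every unit vector }v.\tag{5}$$
For small $\tau>0$, the point $\tau\langle u_i,v\rangle_+u_i$ lies on the segment $[0,x_i]\subseteq\mathcal X_i$, so it minimizes $Q_i$. Its squared distance from $\tau v$ is $\tau^2(1-\langle u_i,v\rangle_+^2)$. By Assumptions 2 and 3,
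$$\frac\lambda2\tau^2\le\mathbb E\big[Q_i(\tau v)-Q_i(0)\big]\le\frac\mu2\tau^2\big(1-\mathbb E\langle u_i,v\rangle_+^2\big).$$
This proves (5). The upper bounds on $R(\kappa)$ rest on the following inequality.

**Lemma 1.** *Suppose that vectors $x_1,\dots,x_h$ satisfy (5), and let $\Delta=\frac12\mathbb E\|x_i-x_j\|$. Then*

*(a) $\Delta\ge\dfrac{\gamma}{\sqrt2}\,\mathbb Er_i$;*

*(b) $\Delta\ge\dfrac q{1-q}\,\mathbb Er_i$ if $\gamma\le1/3$.*

Part I proves (a). Part II proves a planar inequality, from which Part III derives (b). Part IV constructs the matching attacks.

### Part I: Proof of Lemma 1(a)

Let $W_{ij}=\|u_i-u_j\|/\sqrt2$ and $K_{ij}=1/(1+W_{ij})$. We claim that
$$\sqrt2\,\|x_i-x_j\|\ge r_i+r_j-2\sqrt{r_ir_j}\,K_{ij}\langle u_i,u_j\rangle.\tag{6}$$
This is clear if $r_ir_j=0$. Otherwise, write $W=W_{ij}$, $p=\sqrt{r_ir_j}$ and $\ell=(\sqrt{r_i}-\sqrt{r_j})^2$. As $\langle u_i,u_j\rangle=1-W^2$, the right-hand side equals $\ell+2pW$. The square of the left-hand side is $2\ell^2+8\ell p+4p^2W^2$. Since $W\le2$, (6) follows.

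Next, by (5) and the Cauchy–Schwarz inequality, all nonnegative numbers $a_i$ satisfy
$$\|\mathbb E\,a_iu_i\|^2\le\delta\,\mathbb Ea_i^2.\tag{7}$$

The function $s\mapsto1/(1+\sqrt{s/2})$ is completely monotone, being a completely monotone function composed with a Bernstein function. By Bernstein's theorem [15], it equals $\int e^{-\theta s}\,d\pi(\theta)$ for a probability measure $\pi$ on $(0,\infty)$. Moreover,
$$e^{-\theta\|u-u'\|^2}=C_{\theta,d}\int_{\mathbb R^d}e^{-2\theta\|u-y\|^2}e^{-2\theta\|u'-y\|^2}\,dy$$
for a constant $C_{\theta,d}>0$. Hence, $K_{ij}=\int a_ia_j\,d\nu$ for some measure $\nu$ and *nonnegative* functions $a_i$. Applying (7) to $\sqrt{r_i}\,a_i$ and integrating gives
$$\mathbb E\big[\sqrt{r_ir_j}\,K_{ij}\langle u_i,u_j\rangle\big]\le\delta\,\mathbb E[r_iK_{ii}]=\delta\,\mathbb Er_i.$$
Averaging (6) now yields $2\sqrt2\,\Delta\ge2\gamma\,\mathbb Er_i$. ∎

### Part II: A planar inequality

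Let $0<\gamma\le1/3$. We define the constants
$$k=\delta-\gamma,\qquad G=\frac q{k+q},\qquad E=\frac q{q+\gamma},$$
$$z=\sqrt{2(1-G)},\qquad X_0=\sqrt{\frac{1+q}2},\qquad e=\frac{Ez}{2X_0}.$$

**Lemma 2.** *Let $\phi,\phi'\in[-\pi/2,\pi/2]$, with cosines $c,c'$ and sines $s,s'$. Let $w=\gamma cc'+\delta ss'$, and*
$$B=\gamma sc'-\delta cs'-ews,\qquad B'=\gamma s'c-\delta c's-ews'.$$
*Then $F:=B^2+B'^2-2BB'\cos(\phi-\phi')\le(1-q)^2$.*

*Proof.* **Step 1 (Half angles).** Let $X=\cos\frac{\phi-\phi'}2$ and $Y=\cos\frac{\phi+\phi'}2$, both in $[0,1]$. Then
$$cc'=X^2+Y^2-1\ge0,\qquad ss'=X^2-Y^2,\qquad w=X^2-kY^2-\gamma.$$
Let $\varepsilon=2X^2-1-q$ and $T=X^2-k(1-Y^2)$. Note that $0\le T\le X^2$. We have
$$B-B'=2\sin\tfrac{\phi-\phi'}2\,(X-ewY),\qquad B+B'=-2\sin\tfrac{\phi+\phi'}2\,(kY+ewX).$$
Since $F=X^2(B-B')^2+(1-X^2)(B+B')^2$, it follows that
$$F=4(1-X^2)\big[X^4+k^2Y^2(1-Y^2)-2ewXYT+e^2w^2X^2\big].$$
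We substitute $kY^2=X^2-\gamma-w$ and $k(1-Y^2)=\delta-X^2+w$. The bracket becomes $X^2-q+wL$, where
$$L=\varepsilon+q-w-2eXYT+e^2X^2w.$$
As $4(1-X^2)(X^2-q)=(1-q)^2-\varepsilon^2$, we obtain
$$F-(1-q)^2=-\varepsilon^2+4(1-X^2)\,wL.\tag{8}$$

**Step 2 (Completing the square).** Let
$$\zeta=zY,\qquad g=\frac G{1+\zeta},\qquad U=1-E\zeta-g,\qquad N=U-g,\qquad J=\frac{eYT}{X+X_0}.$$
Note that $0\le J\le e$. The definitions give
$$T=\varepsilon-w+q+\gamma,\qquad 2eXY=E\zeta+\frac{eY\varepsilon}{X+X_0},\qquad \varepsilon-2w=(k+q)(\zeta^2-1).$$
The last identity says that $q(\zeta-1)=g(\varepsilon-2w)$. Therefore,
$$\begin{aligned}L&=(1-E\zeta)(\varepsilon-w)-q(\zeta-1)-J\varepsilon+e^2X^2w\\&=(U-J)\,\varepsilon-(N-e^2X^2)\,w.\end{aligned}$$
We substitute this in (8), and use $-\varepsilon^2+4a\varepsilon\le4a^2$ with $a=(1-X^2)(U-J)w$. This gives
$$F-(1-q)^2\le4(1-X^2)w^2\big[(1-X^2)(U-J)^2+e^2X^2-N\big].\tag{9}$$
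In Step 3 we show that
$$e^2\le N\qquad\text{and}\qquad Y^2U^2+(1-Y^2)e^2\le N.\tag{10}$$
Given (10), we have $U\ge N>0$, and so $(U-J)^2\le\max\{U^2,e^2\}$. If $U\le e$, the bracket in (9) is at most $e^2-N\le0$. If $U>e$, then, as $1-X^2\le Y^2$, the bracket is at most $Y^2U^2+(1-Y^2)e^2-N\le0$. Thus, the lemma follows from (10).

**Step 3 (Proof of (10)).** We have $G=\gamma\delta/(1-\gamma-\gamma^2)$ and $E=\delta/(1+\delta)$. For $\gamma\le1/3$, these give
$$0<G\le\frac25,\qquad\frac65\le z^2\le2,\qquad\frac25\le E\le\frac12-\frac G4=\frac{2+z^2}8.$$
Here, the upper bound on $E$ is equivalent to $3\gamma^2\le\gamma$.

We use three inequalities in $z$. The left side minus the right side is convex in $z^2$ for (i), and convex in $z$ for (ii) and (iii). It therefore suffices to check the endpoints, whose rounded values are shown.

| | Inequality | $z^2=6/5$ | $z^2=2$ |
|---|---|---|---|
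| (i) | $z^2(2+z^2)^2/64\le z^2-1$ | $0.192<0.2$ | $0.5<1$ |
| (ii) | $z^2/7\le 3z/4-z^3/8-1/(1+z)$ | $0.171<0.180$ | $0.286<0.293$ |
| (iii) | $(2+3z^2)^2/z^3\le24$ | $23.86<24$ | $22.63<24$ |

The quantity $N=1-EzY-2G/(1+zY)$ is concave in $Y$. At $Y=0$ it equals $z^2-1$, and (i) gives $z^2-1\ge E^2z^2\ge2e^2$. At $Y=1$ it equals $z-Ez-1/(1+z)$, which is at least $z^2/7$ by (ii). Hence,
$$N\ge2e^2(1-Y)+Yz^2/7.\tag{11}$$
As $e^2\le E^2z^2/2\le z^2/8$, this proves the first inequality in (10).

Next, $1/(1+\zeta)\ge(3-\zeta)/4$ and $E\ge2/5$ imply that
$$0<U\le1-\frac{3G}4-\Big(\frac25-\frac G4\Big)\zeta\le\Big(1-\frac{3G}4\Big)\Big(1-\frac{2\zeta}5\Big).$$
We have $1-3G/4=(2+3z^2)/8$, and $\zeta(1-2\zeta/5)^2\le10/27$ on $[0,5/2]$. By (iii),
$$YU^2\le\frac{10}{27}\cdot\frac{(2+3z^2)^2}{64z}\le\frac{5z^2}{36}\le\frac{z^2}7.$$
Together with $1-Y^2\le2(1-Y)$ and (11), this proves the second inequality in (10). ∎

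### Part III: Proof of Lemma 1(b)

Let $p_0$ be the fraction of indices with $x_i=0$. If $p_0\ge\gamma$, then $\Delta\ge p_0\,\mathbb Er_i$, and we are done because $\gamma\ge q/(1-q)$. So assume that $p_0<\gamma$. We apply two maps that preserve norms and do not increase distances. It suffices to prove the claim for the images.

The first map is $x\mapsto(x,\tau\|x\|)/\sqrt{1+\tau^2}$. For the images, the quantity $\max_{\|v\|=1}\mathbb E\langle u_i,v\rangle_+^2$ is continuous in $\tau$. It is at most $\delta$ at $\tau=0$, and it tends to $1-p_0>\delta$ as $\tau\to\infty$. Fix $\tau$ at which it equals $\delta$, and let $v$ be a maximizer. With $c_i=\langle u_i,v\rangle_+$, the first-order condition at $v$ reads
$$\mathbb E[c_iu_i]=\delta v.$$

The second map sends $av+y$, where $y\perp v$, to $a_+v+y+(-a)_+v'$, where $v'$ is a new orthogonal unit vector. It changes no $c_i$, and it fixes every $x_i$ with $c_i>0$.

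After both maps, we can write
$$x_i=r_i(c_iv+s_i\omega_i),$$
where $s_i=\sqrt{1-c_i^2}$ and $\omega_i$ is a unit vector orthogonal to $v$. We choose $\omega_i$ arbitrarily if $r_is_i=0$. The first-order condition gives
$$\mathbb Ec_j^2=\delta,\qquad\mathbb Es_j^2=\gamma,\qquad\mathbb E[c_js_j\omega_j]=0.\tag{12}$$

With $e$ as in Part II, let $y_i=\gamma s_i(1-ec_i)$ and $y_i'=\delta(c_i+es_i^2)$, and define
$$A_{ij}=s_iy_i\,c_j^2-(s_iy_i'+c_iy_i)\,c_js_j\langle\omega_i,\omega_j\rangle+c_iy_i'\,s_j^2.$$
By (12), for every $i$ the average of $A_{ij}$ over $j$ is $\delta s_iy_i+\gamma c_iy_i'=q$. It thus suffices to prove that, for all $i$ and $j$,
$$r_iA_{ij}+r_jA_{ji}\le(1-q)\,\|x_i-x_j\|.\tag{13}$$
Indeed, averaging (13) gives $2q\,\mathbb Er_i\le2(1-q)\Delta$.

View both sides of (13) as functions of $\langle\omega_i,\omega_j\rangle\in[-1,1]$. The left side is affine and the right side is concave. Hence, we need only check the values $\pm1$. In these cases the two vectors lie in a plane, as
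$$x_i=r_i(c,s),\qquad x_j=r_j(c',s'),$$
with $(c,s)=(c_i,s_i)$ and $(c',s')=(c_j,\pm s_j)$. In the notation of Lemma 2, $B=y_ic'-y_i's'$, and
$$A_{ij}=(sc'-cs')B,\qquad A_{ji}=-(sc'-cs')B'.$$
The left side of (13) therefore equals $\langle\psi,x_i-x_j\rangle$, where
$$\psi=(sB'-s'B,\;c'B-cB').$$
By Lemma 2, $\|\psi\|^2=F\le(1-q)^2$. This proves (13). ∎

### Part IV: Attacks on every distance-based filter

In this part, $b=f$ and $h=n-f$. Each non-faulty agent has the cost $\frac12\operatorname{dist}(x,\mathbb Ru_i)^2$ for a unit vector $u_i$. Thus $\mu=1$ and $\mathcal X_i=\mathbb Ru_i$.

**Lemma 3.** *Let $d\ge2$, $D>0$ and $x_i\in\mathcal X_i$. Suppose that, for each $i\in\mathcal H$, exactly $M_i$ non-faulty estimates differ from $x_i$, and that each such $x_j$ satisfies*
$$\|x_i-x_j\|=D,\qquad\langle u_i,x_i-x_j\rangle=p_i\ge0.$$
*If $M_ip_i\le fD$ for all $i$, then every distance-based filter has an execution that starts at $x$ and in which no estimate ever moves.*

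*Proof.* The faulty agents always send agent $i$ vectors at distance exactly $D$ from $x_i$. The list of distances, and hence the weights, do not depend on the directions they choose.

There are $M_i+f$ messages tied at distance $D$. Order them so that the faulty messages receive the $f$ weights of largest absolute value. Let $\bar w$ be the smallest of these $f$ absolute values.

Consider the component along $u_i$ of the sum in (1). The non-faulty messages contribute at most $M_ip_i\bar w$ in absolute value. As $d\ge2$, the faulty agents can choose their directions to contribute any value in $[-fD\bar w,\,fD\bar w]$. So they can make this component zero, and the projection then returns $x_i$. ∎

**Two lines.** Let $\kappa\ge3$, and fix a rational $\varrho$ with $\kappa<\varrho<(1-q)/q$. We take $d=2$ and $h=\varrho f$ large.

Since $q\le2/9$, we have $q<q/(1-q^2)<1/4$. Hence, we can choose multiples $\beta$ and $\beta'=1-\beta$ of $1/h$ such that $\beta\beta'\ge q$, and $\beta\beta'\to q/(1-q^2)$ as $h\to\infty$. Define $C\ge0$ by $\beta\beta'(1-C^2)=q$. Then $C\to q$.

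Take unit vectors $u,u'$ with $\langle u,u'\rangle=C$. Assign the line $\mathbb Ru$ to $\beta h$ agents, and the line $\mathbb Ru'$ to the other $\beta'h$. The average Hessian has trace $1$ and determinant $q$. Its eigenvalues are therefore $\gamma$ and $\delta$, and $\mu/\lambda=\kappa$.

As $\beta\beta'\ge\gamma\delta$, each group has at least $\gamma h>f$ members. So any $n-2f=h-f$ non-faulty agents include both lines, and $2f$-redundancy holds.

Start the two groups at $x=(\beta+\beta'C)u$ and $x'=(\beta'+\beta C)u'$, both nonzero. Then
$$\langle u,x-x'\rangle=\beta(1-C^2),\qquad\langle u',x'-x\rangle=\beta'(1-C^2).$$
Hence, $M_ip_i=qh$ for every non-faulty agent. Also,
$$D^2=\|x-x'\|^2=(1-C^2)\big(1-2\beta\beta'(1-C)\big)=(1-q)^2-(C-q)^2.$$
Thus $D\to1-q>q\varrho$. For large $h$ we get $qh\le fD$, and by Lemma 3 every distance-based filter fails.

**Coordinate axes.** Let $\kappa=m/(m-1)$, and fix a rational $\varrho$ with $\kappa<\varrho<\sqrt2\,\kappa$. Take $d=m$, and $h=\varrho f$ divisible by $m$. Assign each coordinate axis to $h/m$ agents, who start at the corresponding unit vector.

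The average Hessian is $\gamma I$. Since $h-f>h/m$, $2f$-redundancy holds. We have $M_i=\gamma h$, $p_i=1$ and $D=\sqrt2$. As $\gamma h<\sqrt2f$, Lemma 3 applies again.

### Final step

We have $S(x)=h^2\Delta$. By Lemma 1, $\Phi\ge h/(\sqrt2\,\kappa)$ always, and $\Phi\ge hq/(1-q)$ when $\kappa\ge3$. Since $h\ge n-f$ and $b\le f$, Theorem 1(a) gives both upper bounds on $R(\kappa)$.

Part IV shows that $R(\kappa)\ge\varrho$ for every $\varrho$ considered there. Letting $\varrho$ increase to its upper limit gives the matching lower bounds. ∎

## V. Proof of Theorem 3

Fix an iteration, drop its index, and let $\bar x=\mathbb Ex_i$. Suppose that a faulty agent sends the same vector $m$ to everyone. For each $i$,
$$\langle x_i,\operatorname{dir}(m-x_i)\rangle\le\|m\|-\|m-x_i\|.$$
By convexity, the average of the right side is at most $\|m\|-\|m-\bar x\|\le\|\bar x\|$. Hence, $Z(0)\le bh\|\bar x\|$.

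Next, we show that $\Delta\ge\gamma\|\bar x\|$. We may assume that $\bar x\ne0$. Let $v=\operatorname{dir}(\bar x)$ and $p_i=\langle u_i,v\rangle_+u_i$. Each $p_i$ is at distance $1/2$ from $v/2$, so $\|p_i-p_j\|\le1$. Therefore,
$$\begin{aligned}\Delta&\ge\tfrac12\mathbb E\langle p_i-p_j,\,x_i-x_j\rangle\\&=\mathbb E\langle x_i,v\rangle_+-\|\bar x\|\,\mathbb E\langle u_i,v\rangle_+^2\;\ge\;\gamma\|\bar x\|,\end{aligned}$$
where the last step uses (5).

It follows that $Z(0)\le bS(x)/(\gamma h)$. As $b<\gamma h$, Lemma 1(a) gives
$$S(x)-Z(0)\ge\Big(1-\frac b{\gamma h}\Big)S(x)\ge\frac{\gamma h-b}{\sqrt2}\sum_ir_i\ge\alpha\sqrt V.$$
So (3) again implies (4), and the proofs of Theorem 1(a) and (b) apply unchanged. ∎

## VI. Examples

**Equivocation.** Let $d=2$ and $h=8$. Four non-faulty agents have the cost $\frac12x[2]^2$, and four have the cost $\frac12x[1]^2$, so $\kappa=2$. The guarantee in [1] does not cover even one faulty agent.

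Place the two groups at $(1,0)$ and $(0,1)$. This configuration and Lemma 1(a) show that $\Phi=2\sqrt2$. Hence, Algorithm 1 tolerates two faulty agents. By Theorem 3, it tolerates three if they cannot equivocate.

Now let three faulty agents equivocate. Note that $2f$-redundancy holds, and that $n=11>3f$. They send $(7/3,\sqrt2/3)$ to the first group and $(\sqrt2/3,7/3)$ to the second. Each non-faulty agent then sees seven vectors at distance $\sqrt2$. Along its own axis, their displacements sum to $3\cdot\frac43-4=0$. So no filter that gives equal weights to equal distances ever moves an estimate.

**The CE filter.** Let $d=1$ and $h=n-f>2f$. Give $2f$ non-faulty agents the cost $x^2/2$, and the others zero cost. Then $2f$-redundancy holds and $(n-f)/f=2\kappa$.

Let the zero-cost agents start at $1$, and let the faulty agents send $2$. The CE filter may discard $f$ of the zeros. The remaining $f$ zeros cancel the $f$ twos, so no estimate moves. Algorithm 1 converges on this instance, since $2\kappa>\sqrt2\,\kappa$.

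## VII. Summary

We have determined the fault-tolerance threshold of projected consensus over all distance-based filters. For $\kappa\ge3$ it is $\kappa+1/(\kappa-1)$ non-faulty agents per faulty agent, and for $\kappa=m/(m-1)$ it is $\sqrt2\,\kappa$. Normalization attains both values, and it needs only a ratio above $\kappa$ when faulty agents cannot equivocate.

For the remaining values of $\kappa<3$, we have the upper bound $\sqrt2\,\kappa$ but not the exact threshold. Our linear rate, unlike that of [1], uses a known bound on the initial error. The impossibility result concerns only the filters of Definition 3, and it does not apply to algorithms whose weights depend on the directions of messages.

## References

[1] N. Gupta, T. T. Doan and N. H. Vaidya, "Byzantine fault-tolerance in decentralized optimization under minimal redundancy," arXiv:2009.14763, 2020.

[2] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," *ACM PODC*, 2020.

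[3] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automatic Control*, 2010.

[4] J. Zhu, Y. Lin, A. Velasquez and J. Liu, "Resilient constrained consensus over complete graphs via feasibility redundancy," arXiv:2203.14123, 2022.

[5] N. Gupta and N. H. Vaidya, "Byzantine fault-tolerance in peer-to-peer distributed gradient-descent," arXiv:2101.12316, 2021.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," *NeurIPS*, 2023.

[7] S. Farhadkhani, R. Guerraoui, N. Gupta, L.-N. Hoang, R. Pinot and J. Stephan, "Robust collaborative learning with linear gradient overhead," *ICML*, 2023.

[8] L. He, S. P. Karimireddy and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[9] R. Gaucher, A. Dieuleveut and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," *ICML*, 2025.

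[10] W. Ben-Ameur, P. Bianchi and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Trans. Automatic Control*, 2016.

[11] L. Li, W. Xu, T. Chen, G. B. Giannakis and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," *AAAI*, 2019.

[12] J. Peng, W. Li and Q. Ling, "Byzantine-robust decentralized stochastic optimization over static and time-varying networks," arXiv:2005.06276, 2020.

[13] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Mathematical Programming*, 1977.

[14] G. A. Koshevoy and K. Mosler, "Multivariate Gini indices," *J. Multivariate Analysis*, 1997.

[15] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.
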